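# Detectable Changes Can Still Hide: Sharp Regret Exponents for Non-stationary Linear Bandits with Random Arm Pools

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Iyer and Wang assume that every change in a non-stationary environment moves the mean rewards of a fraction $\rho$ of the arms by at least $\Delta$. Their analysis charges each stationary period of length $S$ a regret of order $\sqrt S$. We determine how much this assumption can deliver when, as in their simulations, each round offers $k$ random arms from a catalogue. Without the assumption, the best rate that can hold on all periods at once is $S^{1-1/k}$, and a greedy learner attains it for every catalogue. The assumption improves this exponent only when the shortest period exceeds $2\sigma^2\ln T/(k\rho^k\Delta^2)$, where $\sigma$ is the noise level and $T$ the horizon. This constant is sharp. For every better exponent we find the required period length within a factor of two, and exactly in two regimes. For separated arms and boundedly many changes, we find the minimax exponent of total regret for all values of $\rho$ and $\Delta/\sigma$.

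## 1 INTRODUCTION

A recommender system must keep learning as the preferences of its users change. Ideally it would serve each new preference about as well as a system restarted at the moment of change. This is stronger than small total regret, which permits a short-lived preference to be missed entirely. With bandit feedback it is impossible in general, since a change may affect only arms that the learner has stopped playing [7].

Wu, Iyer and Wang [18] proposed a way around this obstacle. They assume that every change is substantial on a fraction $\rho$ of the arms, and their algorithm dLinUCB looks for changes in the prediction errors of the arms it plays. Their analysis charges each period the regret of a fresh linear bandit, plus a detection window of order $\rho^{-2}\ln T$. In their simulations, each round offers ten arms sampled from a large catalogue.

In this work, we ask what any learner can achieve with this combination of random pools and detectable changes. Two effects govern the answer. First, a pool of $k$ arms falls entirely inside a set of mass $u$ with probability $u^k$. The learner is then forced to observe that set, however poor it looks. Second, detectability is not preserved under composition. Two large changes in quick succession can cancel on almost every arm and leave a lasting change on a rare one.

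We prove three results.

- With no assumption on the changes, the optimal per-period rate is $S^{1-1/k}$ (Theorem 1). Pools of two arms therefore give the square-root rate for free, and larger pools do not.
- Under the assumption of [18], the optimal exponent undergoes a phase transition when the shortest period has logarithmic length (Theorem 2). For $k\ge3$, $\rho^k\le1/2$ and $\Delta\ge\sigma$, the square-root rate requires periods of order $\rho^{-k}\ln T$, and this length suffices. For $\rho=1$, the exact threshold is $(3-2/k)(\sigma/\Delta)^2\ln T$.
- For separated arms and boundedly many changes, the minimax total regret decreases from $T^{(k-1)/(2k-1)}$ to polylogarithmic along an explicit curve as the shortest period grows (Theorem 3).

The lower bounds hold for all learners and use three arm types and at most three changes.

## 2 RELATED WORK

Most work on piecewise stationary bandits concerns total regret. Garivier and Moulines [9] proved that regret of order $\sqrt T$ is unavoidable with a fixed arm set, even with constant gaps. We borrow their device of placing a change in a window where the learner explores little. Auer et al. [3] and Chen et al. [6] obtained near-optimal total regret without knowing the number of changes. Our multi-scale exploration schedule follows the idea used there and by Wei and Luo [17]. Gerogiannis et al. [10] recently gave a general detection framework, with guarantees for changes that are polynomially far apart.

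For regret on every interval, Daniely et al. [7] ruled out every exponent below one under bandit feedback. Luo et al. [14] gave interval bounds tuned to a chosen length, and Lu et al. [13] recovered the square-root rate using a second query per round. Mukherjee and Maillard [15] and Komiyama et al. [12] removed forced exploration when all arms change together. These two papers and [18] are the closest to ours. They give sufficient conditions for detection. To our knowledge, neither the exponent $1-1/k$ nor a matching necessary condition on the period length was known.

Bastani et al. [4] and Kannan et al. [11] showed that greedy learners succeed under diverse or perturbed contexts, and Slivkins et al. [16] characterized their asymptotic success in structured problems. We require only that the arms in a pool are independent and identically distributed. Our estimator uses adaptive windowing in the spirit of [5]. Our likelihood-ratio calculation is that of the random energy model [8], and is related to detecting an interval in Gaussian noise [2].

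## 3 METHODOLOGY

We first fix the model, then describe a learner and a family of hard environments, and finally compare the resulting bounds.

### 3.1 Problem Setting and Formulation

Fix $d\ge3$, $k\ge2$, $\sigma>0$ and $\rho,\Delta\in(0,1]$. Let $\mathbb B$ be the unit ball of $\mathbb R^d$. A *catalogue* is a finitely supported distribution $\nu$ on $\mathbb B$. In round $t\le T$ the learner sees a pool $\mathcal A_t$ of $k$ independent draws from $\nu$, picks $x_t\in\mathcal A_t$, and observes
$$r_t=x_t^\top\theta_t+\eta_t,$$
where the $\eta_t$ are independent $N(0,\sigma^2)$ variables. This is the simulation protocol of [18], except that we sample with replacement.

The sequence $\theta_1,\dots,\theta_T\in\mathbb B$ is fixed in advance and unknown. The learner may know everything else and may randomize. A *period* is a maximal interval on which $\theta_t$ is constant. With $x_t^*$ a best arm in $\mathcal A_t$, the regret on an interval $I$ is
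$$R(I)=\mathbb E\sum_{t\in I}(x_t^*-x_t)^\top\theta_t .$$

**Assumption 1** (after [18]). Whenever the parameter changes from $\theta'$ to $\theta$, we have $\nu\{x:|x^\top(\theta-\theta')|\ge\Delta\}\ge\rho$. Every period has length at least $\ell=\lceil L\ln T\rceil$, where $L>0$ is fixed.

Call $q$ *attainable at $L$* if there are learners, one for each $T$, with
$$R(I)\le T^{o(1)}|I|^{1-q}$$
uniformly over catalogues, sequences satisfying Assumption 1, and periods $I$. Attainability is preserved when $L$ increases. Let $L^*(q)$ be the infimum of the $L$ at which $q$ is attainable. A linear bandit restarted at the true change points achieves $q=1/2$.

The notation $\tilde O$ hides constants and powers of $\ln T$. These may depend on the fixed parameters, but not on $\nu$ or $(\theta_t)$.

Put $p=\rho^k$ and $z=\Delta^2/(2\sigma^2)$. For $s\in[0,1]$ define
$$\psi(s)=-\ln\!\big(1-p+p\,e^{-zs(1-s)}\big),$$
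$$K_0(s)=\psi(s)+(1-s)\psi'(s),\qquad K_1(s)=\psi(s)-s\psi'(s).$$

Let $Y$ equal $1$ with probability $1-p$, and otherwise let $\ln Y\sim N(-z,2z)$. This is the likelihood ratio of one round that reveals a shift of size $\Delta$ with probability $p$. We have $\mathbb E Y^{1-s}=e^{-\psi(s)}$, so $\psi$ is strictly concave. Also
$$\psi(0)=0,\quad \psi'(0)=pz,\quad \psi'(1/2)=0,\quad K_1\ge0,\quad \psi=sK_0+(1-s)K_1 .$$

### 3.2 Slave Models with Exploration Budgets

We keep the two-level design of [18]. A new slave model starts in every round, and all slaves see all subsequent observations.

**Slave models.** For $a\le t$, let
$$V_{a,t}=\mathbf I+\sum_{i=a}^{t-1}x_ix_i^\top,\qquad \tilde\theta_{a,t}=V_{a,t}^{-1}\sum_{i=a}^{t-1}x_ir_i .$$
Put $\beta=1+\sigma\sqrt{5d\ln T}$ and $D=8\beta^2d\ln(1+T)$. Slave $a$ has confidence set and width
$$C_{a,t}=\{\theta\in\mathbb B:\|\theta-\tilde\theta_{a,t}\|_{V_{a,t}}\le\beta\},\qquad w_{a,t}(x)=2\min\{1,\beta\|x\|_{V_{a,t}^{-1}}\}.$$
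The width is nondecreasing in $a$ and nonincreasing in $t$. By the elliptical potential bound (Appendix A.1),
$$\sum_{t=a}^T w_{a,t}(x_t)^2\le D .\tag{1}$$

**Arm selection.** The master finds the smallest $a$ for which $\bigcap_{a\le a'\le t}C_{a',t}$ is nonempty. Such an $a$ exists because $C_{t,t}=\mathbb B$. Let $\hat\theta_t$ be the point of least norm in this intersection. Slave $a$ receives a budget $B_a\in[0,\infty]$, determined before round $a$. The master plays
$$x_t\in\arg\max_{x\in\mathcal A_t}\big(x^\top\hat\theta_t+b_t(x)\big),\qquad b_t(x)=\max_{a\le t}\,w_{a,t}(x)\,\mathbb 1\{w_{a,t}(x)>1/B_a\}.\tag{2}$$
When all budgets are zero, there is no bonus. We call this learner *Greedy*.

**Evidence of a change.** Fix $s\in[0,1)$. Let $\xi=1/\ell$ and $H=\lceil4D\xi^{-k-2}\rceil$, and take $T$ large enough that $\xi<\Delta$. Let $\mathcal N\subset2\mathbb B$ be a $\xi$-net of $2\mathbb B$ with at most $(5\ell)^d$ points. For $v\in\mathcal N$ put $U_v=\{x:|x^\top v|\ge\Delta-\xi\}$, and call $v$ *eligible* if $\nu(U_v)\ge\rho$. For $\vartheta,v\in\mathcal N$ define
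$$\ln\zeta_i(\vartheta,v)=\psi(s)+\mathbb 1\{\mathcal A_i\subseteq U_v\}\,\frac{1-s}{\sigma^2}\Big(\Delta\,\mathrm{sgn}(x_i^\top v)\,(r_i-x_i^\top\vartheta)-\frac{\Delta^2}2\Big).$$
Let $\vartheta_a$ be a net point nearest to $\hat\theta_a$. Set $Z_a=\infty$ for $a\le H+\ell$, and otherwise
$$Z_a=\sum_{v\text{ eligible}}\ \prod_{i=a-H-\ell}^{a-H-1}\zeta_i(\vartheta_a,v).$$
This score tests old data against the current model. It therefore works even if the previous period was too short to be learned.

**Algorithm 1** (inputs $q\in(0,1]$ and $s\in[0,1)$). In each round $t$:

1. Compute $\hat\theta_t$ and $Z_t$.
2. Give slave $t$ the budget $B_t=T^{-q}(\pi(t)+Z_t)$, where $\pi(t)$ is the largest power of two dividing $t$.
3. Play according to (2) and update all slaves.

### 3.3 Environments That Hide a Change

Take $\epsilon\in(0,1/10]$ and an integer $S\ge\epsilon^{-2}$. The catalogue gives the basis vectors $e_1,e_2,e_3$ the masses $1-\rho$, $\rho-u$ and $u$, where
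$$u=\frac\rho2\,(S\epsilon^2)^{-1/k}.$$
With $h=\Delta/2$, define three points of $\mathbb B$, padded with zeros:
$$\theta^0=(h+\tfrac1{10},\,h,\,h-\epsilon),\quad \theta^1=(h+\tfrac1{10},\,-h,\,-h-\epsilon),\quad \theta^2=(h+\tfrac1{10},\,h,\,h+\epsilon).$$
Write $\mathbb P_0$ and $R_0$ for the law and the total regret when $\theta_t\equiv\theta^0$.

A *window* $W$ is an interval of $2S$ rounds with at least $2S$ rounds on each side. If $S=N\ell$, split its first half into slots $J_1,\dots,J_N$ of length $\ell$. *Environment $i$* uses $\theta^0$ before $J_i$, $\theta^1$ on $J_i$, $\theta^2$ on the remaining part $I_i$ of $W$, and $\theta^1$ after $W$.

Each change moves both $e_2$ and $e_3$ by at least $\Delta$, so Assumption 1 holds. Yet $\theta^2$ differs from $\theta^0$ only on the rare arm $e_3$. The period $I_i$ has length between $S$ and $2S$.

### 3.4 Regret Analysis

For a period $I$ starting at $t_0$ and a round $t\in I$, write $n=t-t_0+1$, $w_t=w_{t_0,t}$ and
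$$\bar B_t=\max\Big\{\tfrac12,\max_{t_0\le a\le t}B_a\Big\},\qquad M_t=\mathbb E\Big[\min_{x\in\mathcal A_t}w_t(x)^2\,\Big|\,\mathcal F_{t-1}\Big],$$
where $\mathcal F_{t-1}$ is the history before round $t$. The lemmas are stated after their first use and proved in the appendix.

**Theorem 1** (No assumption on the changes).

(a) For every catalogue, every parameter sequence and every period $I$ of length $S$, Greedy satisfies
$$R(I)\le 18kD^{1/k}S^{1-1/k}+1\quad(k\ge3),\qquad R(I)\le8\sqrt{DS}\ln(2T)+5\quad(k=2).$$

(b) There are $c_1,C_1>0$, depending only on $\sigma$, with the following property. If a learner has total regret at most $\bar R$ in every stationary environment, then for each integer $S\in[C_1,\,T/(12+400\bar R)]$ some environment has a period of length $S$ with regret at least $c_1S^{1-1/k}$.

In particular, without Assumption 1, no exponent below $1-1/k$ holds on all periods.

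*Proof.* (a) On the event $\mathcal G$ of Lemma 1, the regret in round $t$ is at most $2\sum_{x\in\mathcal A_t}w_t(x)$. This sum has conditional mean $2k\int_0^2\nu\{w_t>y\}\,dy$. By Lemma 2, the integral is at most $6M_t^{1/k}$ if $k\ge3$, and at most $1/T+\sqrt{M_t}\ln(2T)$ if $k=2$. Jensen's inequality gives $\mathbb EM_t^{1/k}\le(D/n)^{1/k}$. Sum over $n\le S$. The complement of $\mathcal G$ adds at most $2S/T^2\le1$.

(b) Apply Lemma 3(i) with $\rho=\Delta=1$ and $\epsilon=1/10$.

For the last claim, a bound with exponent $1-q$ gives $\bar R\le T^{1-q+o(1)}$. Then (b) with $S=\lceil T^{q/2}\rceil$ forces $q\le1/k$. ∎

**Lemma 1** (Regret in one round). For any budgets, there is an event $\mathcal G$ of probability at least $1-T^{-2}$ on which, for all $t$ and $x\in\mathbb B$, we have $|x^\top(\hat\theta_t-\theta_t)|\le w_t(x)$ and
$$(x_t^*-x_t)^\top\theta_t\le w_t(x_t)+b_t(x_t)+w_t(x_t^*)\,\mathbb 1\{w_t(x_t^*)\le1/\bar B_t\}.\tag{3}$$

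**Lemma 2** (Exploration forced by the pool). For every learner and every $y>0$,
$$\nu\{w_t>y\}\le(M_t/y^2)^{1/k},\qquad \mathbb EM_t\le D/n,\qquad \mathbb P(M_t>4D/n)\le T^{-2}.$$

**Lemma 3** (Cost of a hidden change). In Section 3.3, suppose that
$$S\epsilon^2\ge(80/p)^2,\qquad 12S\le T,\qquad 4000\,\epsilon SR_0\le T,$$
and that $\epsilon=1/10$ if $\rho<1$. There are a constant $c_0=c_0(p,\sigma)>0$ and a window $W$ such that the following hold.

(i) If the parameter is $\theta^2$ on the second half of $W$ and $\theta^0$ elsewhere, the regret on that half is at least $c_0\epsilon^{1-2/k}S^{1-1/k}$.

(ii) Let $S=N\ell$, and let $\bar\Lambda$ be the average of $N$ independent products, each of $\ell$ independent copies of $Y$. If $\mathbb P(\bar\Lambda\ge m)\ge1/2$, then some environment $i$ has $R(I_i)\ge c_0\,m\,\epsilon^{1-2/k}S^{1-1/k}$.

We next determine when Assumption 1 improves on Theorem 1. For $k\ge3$ and $1/k<q\le1/2$, put
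$$c=q-\frac1k,\qquad \kappa=1-q-\frac1k,\qquad s_q=\frac\kappa{1+\kappa},\qquad F_q(s)=q\,\frac{s+(1-s)c}{\psi(s)} .$$
Then $0<c\le\kappa$ and $c+\kappa=1-2/k$. Let $s^*$ be the minimizer of $F_q$ on $(0,1)$, which is unique by Lemma 6.

**Theorem 2** (Period length needed for each exponent). For $k\ge3$ and $1/k<q\le1/2$,
$$F_q(s^*)\ \le\ L^*(q)\ \le\ F_q(\min\{s^*,s_q\})\ \le\ 2F_q(s^*).$$
Moreover, $L^*(q)=F_q(\min\{s^*,s_q\})$ if $\rho=1$, and also if $\rho^k\le1/2$ and $\Delta\ge8\sigma$.

*Proof.* For the upper bound, let $0<s\le s_q$ and $L\ge F_q(s)$. With $\lambda=s/(1-s)$, these conditions read
$$\lambda\le\kappa,\qquad (1+\lambda)L\psi(s)\ge q(\lambda+c).\tag{4}$$
We run Algorithm 1 and sum (3) over a period $I$ of length $S$.

**Step 1: the first two terms of (3).** By (1), $\sum_{t\in I}w_t(x_t)\le\sqrt{DS}$. Slaves started before $t_0$ have widths at most $w_t$, so together they contribute at most $\sqrt{DS}$ to $\sum_{t\in I}b_t(x_t)$. Since $w\,\mathbb 1\{w>1/B\}\le Bw^2$, a slave $a\in I$ contributes at most $\min\{\sqrt{DS},DB_a\}$.

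Use the bound $\sqrt{DS}$ in three cases: for the first $H+\ell$ slaves of $I$, for the at most one $a\in I$ with $\pi(a)\ge S$, and when the event $\mathcal E_a$ of Lemma 4 fails. Use $DB_a$ otherwise.

For each $2^j<S$, the indices $a\in I$ with $\pi(a)=2^j$ contribute at most $2S$ to $\sum_a\pi(a)$. Together with Lemma 4(i), this bounds the expected total by
$$\tilde O(\sqrt S+ST^{-q})=\tilde O(S^{1-q}).$$

**Step 2: the last term of (3).** This term vanishes if $t_0=1$, because $B_1=\infty$. Otherwise, bound it by $\sum_{x\in\mathcal A_t}\min\{w_t(x),1/\bar B_t\}$. By Lemma 2, the conditional mean of this sum is
$$k\int_0^{1/\bar B_t}\nu\{w_t>y\}\,dy\le3k\,M_t^{1/k}\,\bar B_t^{-(c+\kappa)}\le 6k .\tag{5}$$
Rounds with $n\le H$ therefore cost $\tilde O(1)$ in total.

Any $n$ consecutive integers include one with $\pi(a)\ge n/2$. For $n>H$, it follows that $\bar B_t$ is at least each of $1/2$, $T^{-q}n/2$ and $T^{-q}Z_{t_0+H}$. Using these three bounds with the exponents $\kappa-\lambda$, $c$ and $\lambda$ gives
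$$\bar B_t^{-(c+\kappa)}\le2\,n^{-c}\,T^{q(c+\lambda)}Z_{t_0+H}^{-\lambda}.$$
Except with probability $3T^{-2}$, both $M_t\le4D/n$ and $\mathcal E_{t_0+H}$ hold. By Lemma 4(ii) and (4), the left side of (5) thus has mean $\tilde O(n^{-1/k-c})=\tilde O(n^{-q})$. Summing over $n$ proves $R(I)=\tilde O(S^{1-q})$.

**Step 3: a necessary condition.** Suppose $q$ is attainable at $L$, so that $R_0\le T^{1-q+o(1)}$. Take $s\in[0,1)$ and $\omega\ge0$, with $\omega=0$ if $\rho<1$, and let
$$\max\{LK_0(s),2\omega\}<\alpha<q+\omega.\tag{6}$$
Then $\omega<q$, so $\alpha<1$ and Lemma 5 applies. Comparing its conclusion with the guarantee $T^{\alpha(1-q)+o(1)}$ yields
$$c\,\alpha\le LK_1(s)+(c+\kappa)\,\omega.\tag{7}$$

**Step 4: the general lower bound.** At $s=s^*$, Lemma 6 gives $K_1=cK_0$, and hence $F_q(s^*)=q/K_0$. If $L<F_q(s^*)$, we may choose $\omega=0$ and $\alpha\in(LK_0,q)$. Then (7) says $\alpha\le LK_0$, a contradiction.

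**Step 5: the case $\rho=1$.** Only $s^*>s_q$ remains. At $s=s_q$ we then have $K_1<cK_0$, so
$$F_q(s_q)=\frac{q(\kappa+c)}{\kappa K_0+K_1}>\frac q{K_0}.$$
Suppose $q$ is attainable at some $L<F_q(s_q)$. By increasing $L$, we may also assume $\alpha_0:=LK_0>q$. Since $\kappa\alpha_0<q(\kappa+c)\le2q\kappa$, we have $\alpha_0<2q$.

Therefore $\alpha=\alpha_0+\delta$ and $\omega=\alpha_0-q+2\delta$ satisfy (6) for small $\delta>0$. Letting $\delta\to0$ in (7) gives $q(\kappa+c)\le L(\kappa K_0+K_1)$. This says $L\ge F_q(s_q)$, a contradiction.

The factor of two and the second exact case follow from Lemma 6. ∎

**Lemma 4** (False and missed alarms). Let Assumption 1 hold, and let $a\in I$ with $a\ge t_0+H$. There is an event $\mathcal E_a$ of probability at least $1-2T^{-2}$ such that, with $\lambda=s/(1-s)$:

(i) if $a\ge t_0+H+\ell$, then $\mathbb E[Z_a\mathbb 1_{\mathcal E_a}]=\tilde O(1)$;

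(ii) if $a=t_0+H$ and $t_0>1$, then $\mathbb E[Z_a^{-\lambda}\mathbb 1_{\mathcal E_a}]=\tilde O\big(T^{-(1+\lambda)L\psi(s)}\big)$.

**Lemma 5** (Exponent of a hidden change). Fix $s\in[0,1)$, $\delta>0$ and $\omega\ge0$, with $\omega=0$ if $\rho<1$. Let $\max\{LK_0(s),2\omega\}<\alpha<1$. In Section 3.3 take $\epsilon=T^{-\omega}/10$ and $N=\lceil T^\alpha\rceil$. If $R_0\le T^{1+\omega-\alpha-\delta}$ and $T$ is large, then some environment $i$ has $|I_i|=T^{\alpha+o(1)}$ and
$$R(I_i)\ge T^{\alpha(1-1/k)-\omega(1-2/k)-LK_1(s)-o(1)}.$$

**Lemma 6** (Shape of $F_q$). The derivative $F_q'$ has the sign of $K_1-cK_0$, which is strictly increasing and vanishes at a point $s^*\in(0,1/2)$. We have $F_q(\min\{s^*,s_q\})\le2F_q(s^*)$. If $p\le1/2$ and $\Delta\ge8\sigma$, then $s^*\le s_q$.

The same tools settle total regret when gaps are bounded below. Call an environment *$g$-separated* if, in every period, any two arms in the support of $\nu$ have means that are equal or differ by at least $g$.

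**Theorem 3** (Total regret). Fix $k\ge2$, $0<g\le1/10$ and $\Gamma\ge4$. Over $g$-separated environments that satisfy Assumption 1 and have at most $\Gamma$ periods, the minimax total regret is $T^{1-q+o(1)}$, where
$$q=\min\Big\{1,\ \max_{0\le s\le1}\frac{1-s+L\psi(s)}{1+(1-s)(1-1/k)}\Big\}.$$

*Proof.* Let $s$ attain the maximum. The ratio vanishes at $1$, so $s<1$. Put $\lambda=s/(1-s)$. The definition of $q$ gives
$$q(1-1/k+\lambda)-(1+\lambda)L\psi(s)\le1-q.\tag{8}$$

**Step 1: upper bound.** Run Algorithm 1 with inputs $(q,s)$. Each round costs at most $2$. On $\mathcal G$, a round has positive regret only if one of the three terms in (3) is at least $g/3$. We count these rounds.

By (1), the first term is this large in at most $9D/g^2$ rounds per period.

The second term can be this large only through a slave with $B_a>1/2$, and each slave accounts for at most $9D/g^2$ such rounds. Now $B_a>1/2$ requires $\pi(a)>T^q/4$ or $Z_a>T^q/4$. By Lemma 4(i) and Markov's inequality, the expected number of such slaves is $\Gamma(H+\ell)+\tilde O(T^{1-q})$.

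The third term is this large only if $w_t(x_t^*)\ge g/3$ and $\bar B_t\le3/g$. The latter condition forces $t_0>1$ and $n\le6T^q/g$. For $n>H$ it also forces $Z_{t_0+H}\le3T^q/g$. This last event lies in $\mathcal F_{t-1}$, and by Lemma 4(ii) its probability is at most $\tilde O(T^{q\lambda-(1+\lambda)L\psi(s)})+2T^{-2}$. By Lemma 2, outside an event of probability $T^{-2}$, the conditional probability that $w_t(x_t^*)\ge g/3$ is $\tilde O(n^{-1/k})$. Summing over $n\le6T^q/g$ and using (8) gives $\tilde O(T^{1-q})$ rounds in expectation.

**Step 2: lower bound.** The first round alone costs a constant in the worst case, so assume $q<1$. Put $y=1-q(1-1/k)$. The definition of $q$ and the first-order condition at $s$ give
$$L\psi(s)=q-(1-s)y,\qquad L\psi'(s)\le y,$$
with equality in the second relation if $s>0$. Hence $LK_0(s)\le q$ and $LK_1(s)=q-y$.

Apply Lemma 5 with $\omega=0$ and $\alpha=q+\delta$ for small $\delta>0$. The environments involved are $1/10$-separated and have at most four periods. Either $R_0>T^{1-q-2\delta}$, or one of them has regret at least
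$$T^{q(1-1/k)-(q-y)-o(1)}=T^{1-q-o(1)}.$$
Since $\delta$ is arbitrary, the claim follows. ∎

**Remark 1** (Learners that explore no more than LinUCB). Suppose a learner has regret $T^{o(1)}$ in stationary $1/10$-separated environments, as the optimistic algorithm of [1] does. If $L<1/(pz)$, then Lemma 5 with $s=\omega=0$ and $\alpha\uparrow1$ gives total regret at least $T^{1-1/k-o(1)}$ from three changes. For $k\ge3$, this is polynomially larger than the rate $\Gamma\sqrt{S_{\max}}\log S_{\max}$ of [18].

**Remark 2** (Relation to the analysis of dLinUCB). The late-detection lemma of [18] treats the played arm as changed with probability $\rho$. When the changed arms are the worst ones, a learner that exploits sees them with probability only $\rho^k$. That lemma also imposes a condition on its confidence parameter which, for fixed $\rho<1$, cannot be met once the shortest period is long. Our results should therefore be read as limits on every extension of that analysis, rather than as a counterexample within its stated conditions.

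## 4 EVALUATIONS

We evaluate the thresholds analytically and report no experiments. The statements about $L^*$ assume $k\ge3$.

**Where the assumption starts to help.** Since $\psi(s)\le pzs$, Theorem 2 gives $L^*(q)\ge q/(pz)$. Conversely, as $q\downarrow1/k$, the choice $s=\sqrt c$ eventually satisfies $s\le s_q$ and gives $F_q(s)\to1/(kpz)$. Thus, for all $\rho$ and $\Delta$, an exponent below $1-1/k$ is attainable if and only if
$$L>\frac{2\sigma^2}{k\rho^k\Delta^2}.$$
Similarly, substituting $\psi(s)\le pzs$ in Theorem 3 shows that the minimax total regret is $T^{(k-1)/(2k-1)+o(1)}$ whenever $Lpz\le k/(2k-1)$.

**Where the square-root rate is reached.** At $q=1/2$ we have $c=\kappa\ge1/6$, so $F_q(s)\ge1/(12\psi(1/2))$ for all $s$. Also $F_q(s_q)=s_q/\psi(s_q)$, and $s/\psi(s)$ is increasing. Hence
$$\frac1{12\,\psi(1/2)}\le L^*(1/2)\le\frac1{2\,\psi(1/2)}.$$
For $\rho^k\le1/2$, this gives
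$$L^*(1/2)=\Theta\big(\rho^{-k}\max\{1,\sigma^2/\Delta^2\}\big)$$
with absolute constants.

**Changes of all arms.** For $\rho=1$ we have $\psi(s)=zs(1-s)$, and Theorem 2 becomes
$$L^*(q)=\frac qz(1+\lambda)\Big(1+\frac c\lambda\Big),\qquad\lambda=\min\{\sqrt c,\kappa\}.$$
In particular, $L^*(1/2)=(3-2/k)\,\sigma^2/\Delta^2$.

**Pools of ten arms.** For the pool size simulated in [18], the rate without Assumption 1 is $S^{0.9}$. If all arms change, the threshold for the square-root rate is a period length of $2.8(\sigma/\Delta)^2\ln T$. If half of them change, then $\psi\le1/1023$ and $qc=1/5$. The threshold then exceeds $204\ln T$ at every fixed noise level.

## 5 CONCLUSIONS & FUTURE WORK

Random pools of $k$ arms give the per-period rate $S^{1-1/k}$ at no exploration cost. Changes that affect a fraction $\rho$ of the arms improve this rate only beyond a sharp period length, and that length scales with $\rho^{-k}$.

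Some questions remain. When $\rho<1$ and $s^*>s_q$, we determine $L^*(q)$ only within a factor of two. Algorithm 1 serves to certify tightness: its running time is exponential in $d$, and its logarithmic factors have degree depending on $d$ and $k$. Sampling without replacement from a small catalogue also needs a separate analysis.

## APPENDIX

### A.1 Additional Theorems

We use two results of [1, Theorem 2 and Lemma 11]. Both hold for adaptively chosen arms in $\mathbb B$.

*Confidence bound.* Fix $a$, and suppose the parameter equals $\theta\in\mathbb B$ on rounds $a,\dots,t_1$. With probability at least $1-\delta$, for all $a\le t\le t_1$,
$$\|\tilde\theta_{a,t}-\theta\|_{V_{a,t}}\le1+\sigma\sqrt{d\ln((1+T)/\delta)}.$$

*Elliptical potential.* For every $a$, $\sum_{t=a}^T\|x_t\|^2_{V_{a,t}^{-1}}\le2d\ln(1+T)$.

### A.2 Proofs of the Lemmas

**Proof of Lemma 1.** Apply the confidence bound with $\delta=T^{-3}$ from each round $a$ to the end of its period. Let $\mathcal G$ be the intersection of these $T$ events. On $\mathcal G$, we have $\theta_t\in C_{a,t}$ for all $a\in[t_0,t]$. The master's intersection therefore extends back at least to $t_0$, so $\hat\theta_t\in C_{t_0,t}$. Cauchy–Schwarz and $\|\hat\theta_t-\theta_t\|\le2$ give the first claim.

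By (2), the regret is then at most
$$w_t(x_t)+b_t(x_t)+w_t(x_t^*)-b_t(x_t^*).$$
Suppose $w_t(x_t^*)>1/\bar B_t$. Since $w_t\le2$, we have $\bar B_t>1/2$, so $\bar B_t=B_a$ for some $a\in[t_0,t]$. Then $w_{a,t}(x_t^*)\ge w_t(x_t^*)>1/B_a$, which implies $b_t(x_t^*)\ge w_t(x_t^*)$. This proves (3). ∎

**Proof of Lemma 2.** With conditional probability $\nu\{w_t>y\}^k$, every arm in the pool has width above $y$. Hence $M_t\ge y^2\nu\{w_t>y\}^k$.

Let $X_i=\frac14\min_{x\in\mathcal A_i}w_i(x)^2\in[0,1]$. By (1), $\sum_{i=t_0}^tX_i\le D/4$. The sequence $M_i$ is nonincreasing, so $nM_t\le\sum_{i=t_0}^tM_i$. Taking expectations gives $n\,\mathbb EM_t\le D$.

Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_i(M_i/8-X_i)$ is a supermartingale. By Markov's inequality, with probability at least $1-T^{-2}$ we have $nM_t\le2D+16\ln T\le4D$. ∎

**Proof of Lemma 3.** There are at least $T/(2S)-3\ge T/(4S)$ disjoint windows. Choose one whose regret $R_0(W)$ under $\mathbb P_0$ is at most $4SR_0/T\le1/(1000\epsilon)$.

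Write $\eta_t=r_t-x_t^\top\theta^0$. Each of the following four events fails with $\mathbb P_0$-probability at most $1/10$.

1. *The arm $e_3$ is played at most $10/\epsilon^2$ times in $W$.* Playing it costs at least $\epsilon$ unless it fills the pool. The expected number of plays is thus at most $2Su^k+R_0(W)/\epsilon\le\epsilon^{-2}$.

2. *Throughout $W$, the arm $e_1$ is played whenever it is offered.* This is vacuous if $\rho=1$. Otherwise, each violation costs at least $1/10$, while $R_0(W)\le1/100$.

3. *All partial sums of $\eta_t$ over the first $\lfloor10/\epsilon^2\rfloor$ plays of $e_3$ in $W$ have absolute value at most $10\sigma/\epsilon$.* These sums form a martingale with variance at most $10\sigma^2/\epsilon^2$, so Kolmogorov's maximal inequality applies.

4. *In the second half of $W$, at least $\mu/2$ pools have $e_3$ as their first draw and contain no $e_1$, where $\mu=Su\rho^{k-1}$.* The count is binomial with mean $\mu=\frac p2(S\epsilon^2)^{1-1/k}\epsilon^{-2}\ge40/\epsilon^2$, so Chebyshev's inequality applies.

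Let $E$ be their intersection, so that $\mathbb P_0(E)\ge3/5$. On $E$, the learner plays $e_2$ while $e_3$ is offered in at least $\mu/2-10/\epsilon^2\ge\mu/4$ rounds of the second half. Under $\theta^2$, these choices cost at least
$$\epsilon\mu/4=\tfrac p8\,\epsilon^{1-2/k}S^{1-1/k}.\tag{9}$$

We compare laws of the history up to the end of $W$. The pool probabilities and the learner's choice probabilities cancel in every likelihood ratio. Replacing $\theta^0$ by $\theta^2$ on a suffix of $W$ multiplies the likelihood by $\exp((2\epsilon\eta_t-2\epsilon^2)/\sigma^2)$ for each play of $e_3$ in that suffix. By events 1 and 3, on $E$ the product of these factors is at least
$$c_\sigma=\exp(-40/\sigma-20/\sigma^2),$$
for every suffix. In the environment of (i), the event $E$ therefore has probability at least $3c_\sigma/5$. With (9), this proves (i).

For (ii), define
$$\Lambda_i=\prod_{t\in J_i:\ e_1\notin\mathcal A_t}\exp\Big(\frac{-\Delta\eta_t-\Delta^2/2}{\sigma^2}\Big).$$
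Under $\mathbb P_0$, these variables depend only on the pools and the noise. They are independent products of $\ell$ independent copies of $Y$, so their average is distributed as $\bar\Lambda$.

By event 2, on $E$ the learner plays $e_2$ or $e_3$ exactly when $e_1$ is absent. Thus the law $\mathbb P_i$ of environment $i$ satisfies $d\mathbb P_i/d\mathbb P_0\ge c_\sigma\Lambda_i$ on $E$. Consequently,
$$\frac1N\sum_{i=1}^N\mathbb P_i(E)\ge c_\sigma\,\mathbb E_0[\bar\Lambda\,\mathbb 1_E]\ge c_\sigma m\Big(\frac35-\frac12\Big).$$
With (9), this proves (ii) for $c_0=pc_\sigma/80$. ∎

**Proof of Lemma 4.** Let $\theta$ be the parameter on $I$. Call $\vartheta\in\mathcal N$ *accurate* if
$$\nu\{x:|x^\top(\vartheta-\theta)|>2\xi\}\le\xi.$$
The set of accurate points is deterministic. Let $\mathcal E_a$ be the event that $\vartheta_a$ is accurate. By Lemma 2 and the choice of $H$, we have $\nu\{w_a>\xi\}\le\xi$ except with probability $T^{-2}$. Lemma 1 then gives $\mathbb P(\mathcal E_a)\ge1-2T^{-2}$.

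Fix an accurate $\vartheta$ and an eligible $v$. Put
$$m_i=\mathrm{sgn}(x_i^\top v)\,x_i^\top(\theta_i-\vartheta),$$
so that $|m_i|\le3$. If $\mathcal A_i\not\subseteq U_v$, then $\zeta_i=e^{\psi(s)}$. Otherwise, integrating over the noise of round $i$ gives
$$\mathbb E_{\eta_i}\zeta_i=\exp\{\psi(s)-zs(1-s)+(1-s)\Delta m_i/\sigma^2\},$$
$$\mathbb E_{\eta_i}\zeta_i^{-\lambda}=\exp\{-\lambda\psi(s)-zs(1-s)+s\Delta(\Delta-m_i)/\sigma^2\}.$$
Independently of the past, $\mathcal A_i\subseteq U_v$ with probability at least $p$. Also, except with probability $k\xi$, the pool is *regular*, meaning that $|x^\top(\vartheta-\theta)|\le2\xi$ for all its arms.

(i) Here every round entering $Z_a$ lies in $I$. On regular pools, $|m_i|\le2\xi$. Hence
$$\mathbb E[\zeta_i\mid\mathcal F_{i-1}]\le e^{\psi(s)}\big(1-p+pe^{-zs(1-s)}\big)+O(\xi)=1+O(\xi).$$
The product over $\ell=1/\xi$ rounds has mean $O(1)$. Summing over accurate $\vartheta$ and eligible $v$ bounds $\mathbb E[Z_a\mathbb 1_{\mathcal E_a}]$ by $O(|\mathcal N|^2)=\tilde O(1)$.

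(ii) Here the rounds entering $Z_a$ are the last $\ell$ rounds of the previous period. Let $\theta'$ be its parameter, and choose $v\in\mathcal N$ within $\xi$ of $\theta'-\theta$. By Assumption 1, $v$ is eligible. On regular pools contained in $U_v$, we have $m_i\ge\Delta-4\xi$. Hence
$$\mathbb E[\zeta_i^{-\lambda}\mid\mathcal F_{i-1}]\le e^{-(1+\lambda)\psi(s)}(1+O(\xi)).$$
Finally,
$$Z_a^{-\lambda}\mathbb 1_{\mathcal E_a}\le\sum_{\vartheta\text{ accurate}}\prod_i\zeta_i(\vartheta,v)^{-\lambda},$$
and the right side has mean $O\big(|\mathcal N|e^{-(1+\lambda)\ell\psi(s)}\big)$. ∎

**Proof of Lemma 5.** The hypotheses of Lemma 3 hold for large $T$. It suffices to show that $\bar\Lambda\ge T^{-LK_1(s)-o(1)}$ with probability tending to one.

Let $\Lambda$ be a product of $\ell$ independent copies of $Y$, and define a probability law by $dQ=e^{\ell\psi(s)}\Lambda^{1-s}d\mathbb P$. Under $Q$, the logarithms of the factors are independent and identically distributed, with mean $\psi'(s)$ and finite variance. Thus the event
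$$\mathcal T=\{|\ln\Lambda-\ell\psi'(s)|\le\ell^{2/3}\}$$
has $Q$-probability tending to one. Changing the measure back gives
$$\mathbb P(\mathcal T)=\mathbb E_Q\big[e^{-\ell\psi(s)}\Lambda^{-(1-s)}\mathbb 1_{\mathcal T}\big]=e^{-\ell K_0(s)+o(\ell)}.$$

Since $\alpha>LK_0(s)$, we have $N\,\mathbb P(\mathcal T)\to\infty$. By Chebyshev's inequality, with probability tending to one, at least $N\,\mathbb P(\mathcal T)/2$ of the $N$ products satisfy $\mathcal T$. In that case
$$\bar\Lambda\ge\tfrac12\,\mathbb P(\mathcal T)\,e^{\ell\psi'(s)-\ell^{2/3}}=e^{-\ell K_1(s)-o(\ell)}.\qquad∎$$

**Proof of Lemma 6.** Differentiation gives
$$F_q'=\frac{q(K_1-cK_0)}{\psi^2},\qquad (K_1-cK_0)'=-(s+(1-s)c)\,\psi''>0.$$
The function $K_1-cK_0$ equals $-cpz<0$ at $0$ and $(1-c)\psi(1/2)>0$ at $1/2$. This proves the first claim.

Since $c\le\kappa$, we have $s_q+(1-s_q)c\le2s_q$. By concavity, $s/\psi(s)$ is increasing. So if $s^*>s_q$, then
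$$F_q(s_q)\le\frac{2qs_q}{\psi(s_q)}\le\frac{2qs^*}{\psi(s^*)}\le2F_q(s^*).$$

For the last claim, evaluate everything at $s=s_q<1/2$. Since $c\le1/2$,
$$K_1-cK_0=(1-c)\psi-(s+(1-s)c)\psi'\ge\psi/2-2s\psi'.$$
Put $y=zs(1-s)$. We have $\psi\ge p(1-e^{-y})$, and $p\le1/2$ gives $s\psi'\le2pye^{-y}$. Hence $K_1\ge cK_0$ whenever $e^y-1\ge8y$, which holds for $y\ge3.5$. Now $\kappa\in[1/6,1]$ gives $s(1-s)=\kappa/(1+\kappa)^2\ge6/49$, and $\Delta\ge8\sigma$ gives $z\ge32$. Thus $y>3.9$, and $s^*\le s_q$. ∎
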